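\documentclass[11pt]{article}
\usepackage{fullpage,url,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathop{\mathbb{E}}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\pred}[1]{\boldsymbol{1}[#1]}
\newcommand{\mathe}{\mathrm{e}}
\newcommand{\mathd}{\mathrm{d}}

\title{Decoupling Maxima via a Minimal Subfamily}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kontorovich showed that the expected maximum of pairwise independent
nonnegative random variables is at least half that of their independent
copies. We give a three-sentence proof of the underlying Bernoulli
inequality: discard events for as long as their probabilities still sum
to at least the target value, and apply two terms of inclusion--exclusion
to those that remain. The argument needs neither the second moment method
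nor a distinction of cases, and it covers negative covariance as well.
A separate argument determines the optimal constant, which is
$2/(3(1-\mathe^{-2}))$.
\end{abstract}

\setcounter{section}{-1}
\section{Prolegomenon}
The subject of this note is the main result of
\citet[Proposition 2]{K23}, published in \citet[Proposition 4]{BCK24}.
It has two precursors for pairwise independent events whose probabilities
sum to $S$. A lemma of \citet{Shulman03} bounds the probability of their
union from below by $\frac12\min\{S,1\}$. \citet[Lemma 1]{CGLW21} bound it
from below by $S/(1+S)$, and also by $1/1.299$ times its value under mutual
independence; see the restatement in \citet[Lemma 2.2]{DKP24}.
Our contribution to the inequality with constant $\frac12$ is therefore
only its proof, which uses none of these results.

\section{Motivation}
Replacing nonnegative random variables $X_i$ by independent copies
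$\tilde X_i$ makes their expected maximum easy to compute, and one would
like to know how much it changes. Whatever the dependence,
$\E\max_i X_i\le\frac{\mathe}{\mathe-1}\E\max_i\tilde X_i$
\citep{Pinelis22,CPK23}. A bound in the opposite direction amounts to
showing that a union of events is not too unlikely.

The most basic tool for this is Bonferroni's inequality, which gives the
lower bound $S-S^2/2$ for pairwise independent events. Its use for $S\le1$
is standard; see, for instance, \citet[Appendix A.2]{GHKL24}. For $S\ge2$,
however, that bound says nothing, and the usual remedy is the second moment
method \citep{CE52}. We observe that Bonferroni's inequality suffices for
every $S$, once it is applied to the right subfamily.

\section{The Bernoulli case}
Throughout this section, $X_i$ and $\tilde X_i$ are
$\mathrm{Bernoulli}(p_i)$ for $i\in[n]$, and the $\tilde X_i$ are mutually
independent. Write $Z=\sum_i X_i$, $\tilde Z=\sum_i\tilde X_i$,
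$S=\sum_i p_i$, and
\[
M=\P(Z>0),\qquad \tilde M=\P(\tilde Z>0).
\]
Bonferroni's inequality states that for every $I\subseteq[n]$,
\begin{equation}
\label{eq:bonf}
M\ge\sum_{i\in I}\Bigl(p_i-\frac12\sum_{j\in I\setminus\{i\}}\E[X_iX_j]\Bigr).
\end{equation}
It is obtained by putting $k=\sum_{i\in I}X_i$ in
$\pred{k>0}\ge k-\binom k2$, which holds for all integers $k\ge0$, and
taking expectations.

\paragraph{Decoupling from below.}
Here are Kontorovich's theorem and its proof.

\begin{proposition}[Kontorovich]
\label{prop:main}
If the $X_i$ are pairwise independent, or merely satisfy
$\E[X_iX_j]\le p_ip_j$ for all $i\ne j$, then
\[
\P(Z>0)\ge\frac12\P(\tilde Z>0).
\]
\end{proposition}
\begin{proof}
Let $I\subseteq[n]$ be inclusion-minimal with
$\sum_{i\in I}p_i\ge\tilde M$; such a set exists because $[n]$ satisfies
this inequality, by the union bound. By minimality,
$\sum_{j\in I\setminus\{i\}}p_j<\tilde M\le1$ for every $i\in I$.
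Hence \eqref{eq:bonf} gives
\[
M\ge\sum_{i\in I}p_i\Bigl(1-\frac12\sum_{j\in I\setminus\{i\}}p_j\Bigr)
\ge\frac12\sum_{i\in I}p_i\ge\frac12\tilde M.\qedhere
\]
\end{proof}

The total mass of $I$ may be close to $2$, so the estimate $S-S^2/2$ can be
useless even for this subfamily. But the correction terms in
\eqref{eq:bonf} involve only the masses of $I$ \emph{with one element
removed}, and those are exactly what minimality controls.\footnote{Reducing
the total mass of a family before applying a union or Bonferroni bound is a
familiar device; random subsampling is used to this end in
\citet{GHKL24}, for example. The point here is that an inclusion-minimal
choice loses nothing and treats all $S$ and all $p_i$ alike. We have not
seen the theorem proved in this way, although an argument this short may be
folklore.}

\paragraph{Comparison with the second moment proof.}
The proofs in \citet{K23} and \citet{BCK24} apply the Paley--Zygmund
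inequality, compute $\E[Z^2]$, and then verify, separately for $S\ge1$ and
$S<1$, a polynomial inequality involving $\prod_i(1-p_i)$. The shortest
form of that route known to us replaces the product by the union bound.
After setting aside $S=0$, it reads
\[
M\ge\frac{(\E Z)^2}{\E[Z^2]}\ge\frac{S^2}{S+S^2}
\ge\frac12\min\{S,1\}\ge\frac12\tilde M.
\]
This is already brief, and what we save is mainly in the ingredients.
The union bound is common to both proofs. Cauchy--Schwarz is replaced by the
counting inequality \eqref{eq:bonf}, and there is no ratio of moments to
evaluate and compare with the two branches of $\min\{S,1\}$. Nor is there a
degenerate case: when $\tilde M=0$, the proof runs with $I=\emptyset$.

\paragraph{Relaxing the hypotheses.}
Independence of the $\tilde X_i$ played no role. The proof works with any
$t\in[0,\min\{S,1\}]$ in place of $\tilde M$, and bounding the inner sums by
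$t$ rather than by $1$ gives
\[
M\ge t-t^2/2.
\]
The choice $t=\min\{S,1\}$ recovers Shulman's lemma. Some positive
correlation can also be tolerated. If $\E[X_iX_j]\le Kp_ip_j$ for some
$K\ge1$ and all $i\neq j$, then a minimal $I$ of mass at least $\tilde M/K$
yields $M\ge\tilde M/(2K)$ in the same way.

\section{Positive real case}
The passage to general nonnegative variables is the usual integration over
level sets, as in \citet[Proposition 4]{K23}.

\begin{proposition}[Kontorovich]
\label{prop:real}
Let $X_1,\ldots,X_n$ be nonnegative and integrable, with
\[
\P(X_i>t,X_j>t)\le\P(X_i>t)\P(X_j>t),\qquad i\ne j,\quad t>0,
\]
as is the case under pairwise independence. If the $\tilde X_i$ are mutually
independent and $\tilde X_i$ has the law of $X_i$, then
\[
\E\max_{i\in[n]}X_i\ge\frac12\E\max_{i\in[n]}\tilde X_i.
\]
\end{proposition}
\begin{proof}
For each $t>0$, Proposition~\ref{prop:main} applies to the indicators
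$\pred{X_i>t}$ and $\pred{\tilde X_i>t}$. Thus
\[
\E\max_i X_i=\int_0^\infty\P\bigl(\max_i X_i>t\bigr)\,\mathd t
\ge\frac12\int_0^\infty\P\bigl(\max_i\tilde X_i>t\bigr)\,\mathd t
=\frac12\E\max_i\tilde X_i.\qedhere
\]
\end{proof}

\section{Back to Bernoulli: the optimal constant}
Nothing above depends on this section. \citet{K23} conjectured that
$\frac12$ can be improved, and proposed
$\frac{\mathe}{2(\mathe-1)}=0.7909\ldots$ as the best constant. The bound of
\citet{CGLW21} shows that $1/1.299=0.7698\ldots$ is admissible under
pairwise independence. The exact value lies strictly between the two:
\[
\kappa:=\frac{2}{3(1-\mathe^{-2})}=0.7710\ldots.
\]
We obtain it by combining two standard tools, Poissonization and the
quadratic bound of \citet{DS67}.\footnote{We claim no novelty for the
example in the proof. It belongs to a standard family of exchangeable laws,
as does Kontorovich's candidate, which has pairs in place of our triples.
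As we recall, \citet{CGLW21} also show by example that their constant is
nearly tight.}

\begin{proposition}
\label{prop:sharp}
Under the hypothesis of Proposition~\ref{prop:main}, $M\ge\kappa\tilde M$.
No larger constant is valid for all $n$, even for pairwise independent
$X_i$.
\end{proposition}
\begin{proof}
If some $p_i=1$, or if all $p_i=0$, then $M=\tilde M$. Otherwise, discard
the indices with $p_i=0$ and put $\lambda_i=-\log(1-p_i)$ and
$\lambda=\sum_i\lambda_i>0$, so that $\tilde M=1-\mathe^{-\lambda}$.
Let $W_i$ be $\mathrm{Poisson}(\lambda_i)$ conditioned to be positive, with
the $W_i$ independent of one another and of $(X_1,\ldots,X_n)$. Then
$X_iW_i$ is $\mathrm{Poisson}(\lambda_i)$, and for $i\ne j$,
\[
\E[X_iW_iX_jW_j]=\E[X_iX_j]\frac{\lambda_i\lambda_j}{p_ip_j}
\le\lambda_i\lambda_j.
\]
The integer-valued variable $N=\sum_iX_iW_i$ therefore satisfies
\[
\P(N>0)=M,\qquad \E N=\lambda,\qquad \E[N^2]\le\lambda+\lambda^2.
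\]
Let $k=\lceil\lambda\rceil$. Taking expectations in
$k(k+1)\pred{N=0}\le(N-k)(N-k-1)$ gives
$M\ge\lambda(2k-\lambda)/(k(k+1))$, that is,
\[
\frac{M}{\tilde M}\ge f(\lambda),\qquad\text{where}\quad
f(x):=\frac{2k-x}{k(k+1)}\left(\int_0^1\mathe^{-xu}\,\mathd u\right)^{-1}.
\]
The integral is log-convex in $x$ by H\"older's inequality. Hence $f$ is
positive and log-concave on $[k-1,k]$, and attains its minimum there at an
endpoint. The endpoint values are $a_{k-1}$ and $a_k$, where $a_0=1$ and
\[
a_m=\frac{m}{(m+1)(1-\mathe^{-m})},\qquad m\ge1.
\]
Since $a_1>0.79$, $a_2=\kappa$, $a_3>0.78$, and $a_m>4/5$ for $m\ge4$, we
conclude that $M\ge\kappa\tilde M$.

For optimality, let $n\ge3$ and $\theta=\frac{2n}{3(n-1)}$. With probability
$\theta$, let $(X_1,\ldots,X_n)$ be the indicator vector of a uniformly
random three-element subset of $[n]$, and otherwise let it be zero. Then
\[
p_i=\frac{3\theta}{n}=\frac{2}{n-1},\qquad
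\E[X_iX_j]=\frac{6\theta}{n(n-1)}=p_ip_j\quad(i\neq j),
\]
so the $X_i$ are pairwise independent. As $n\to\infty$, we have
$M=\theta\to\frac23$ and
$\tilde M=1-\bigl(1-\frac{2}{n-1}\bigr)^n\to1-\mathe^{-2}$.
\end{proof}

Integrating over level sets shows that $\kappa$ is also the optimal constant
in Proposition~\ref{prop:real}.

\end{document}
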